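\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}

\title[Long orbits of the vertical gradient flow]{Exponentially long orbits of the vertical gradient flow for the Gaussian Monge problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{15A23, 37C10, 49Q22}
\keywords{Gradient flows, Polar decomposition, Optimal transport, Lower bounds.}

\begin{document}

\begin{abstract}
We study how much rotation the vertical gradient flow for the Gaussian Monge problem spends on computing a polar decomposition, that is, the length of its orbits in the bi-invariant metric on the fiber.
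In dimension $n$ this length is at most $\pi n^2$ if the target covariance is a multiple of the identity.
We construct ill-conditioned covariance matrices, with integer entries of $O(n^4)$ bits, for which the orbit of a Haar-random initial matrix has length at least $2^{n/5-4}$, except with exponentially small probability.
A second construction, without control of the bit size, gives orbits that come within a prescribed distance of all $2^{n-1}$ equilibria before they converge.
\end{abstract}

\maketitle

\section{Introduction}

Many matrix decompositions are limits of gradient flows. For the polar decomposition, Modin \cite{Mo} derived such a flow from the geometry of optimal transport between two Gaussian distributions. It is called the \emph{vertical gradient flow}. Jansson and Modin \cite{JM} studied its global existence and convergence. Their experiments with random $2\times2$ matrices indicate exponential convergence, which they read as a hint of convexity.

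In this paper we ask whether their theorem has a quantitative form: does the flow reach the polar decomposition after a reasonable amount of rotation? The orthogonal factor moves in a group of diameter at most $\pi\sqrt n$, and the cost is an affine function on that group with only one local minimum. For an isotropic target distribution we prove that every orbit has length $O(n^2)$. Our main result is that, for suitable ill-conditioned covariances of polynomial bit size, \emph{all but an exponentially small fraction} of the orbits are exponentially long. So the length has no bound that is polynomial in the dimension and the logarithms of the condition numbers, even for random initial data. Throughout, length refers to the bi-invariant metric of the group and not to the Wasserstein metric.

The closest earlier work is that of Dynnikov and Veselov \cite{DV}, who integrated the flow of the isotropic case and described its cell decomposition. Lengths of gradient curves under convexity or Polyak--\L ojasiewicz conditions are studied in \cite{GBR}, where the lower bounds are polynomial in the dimension. Du et al.\ \cite{Du} designed a cost function on which randomly initialized gradient descent needs exponential time. Here the form of the cost is fixed, and only two covariance matrices are at our disposal. We know of no earlier superpolynomial lower bound for this flow.

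Several ideas are borrowed. We separate the coordinates by widely different weights, as in the passage from Brenier's map to Knothe's map \cite{CGS}. We create oscillations by composing a folding map with itself, as in \cite{Te}. Our last example is modeled on the Klee--Minty cube \cite{KM} and on central paths that visit all its vertices \cite{DNPT}.

\section{The Gaussian Monge problem}

We recall the setting of \cite{JM,Mo}. Let $\operatorname P(n)$ be the set of symmetric positive definite $n\times n$ matrices. Fix a source covariance $\Sigma_0$ and a target covariance $\Sigma_1$ in $\operatorname P(n)$.

\begin{problem}[Gaussian Monge problem]
Minimize
\[
J(B)=\Tr\big(\Sigma_0(I-B)^T(I-B)\big)
\]
over the set $\C=\{B: B\Sigma_0B^T=\Sigma_1,\ \det B>0\}$.
\end{problem}

We call $\C$ the \emph{fiber}. It contains exactly one matrix $P\in\operatorname P(n)$, and $P$ is the minimizer. Every $A\in\C$ has the polar decomposition $A=P\,(P^{-1}A)$, whose second factor lies in the group $\operatorname O(n,\Sigma_0)$ of matrices that preserve $\Sigma_0$ by congruence \cite[Theorem 1]{JM}.

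\subsection{Two metrics on the fiber}

The flow is defined by the Wasserstein metric $\mathcal G(\dot B,\dot B)=\Tr(\Sigma_0\dot B^T\dot B)$. For this metric, the normal space of $\C$ at $B$ consists of the matrices $SB$ with $S$ symmetric.

The fiber also inherits a bi-invariant metric from $\operatorname O(n,\Sigma_0)$. Choose $F_0,F_1$ of positive determinant with $F_iF_i^T=\Sigma_i$. Then $B=F_1QF_0^{-1}$ identifies $\C$ with $\SO(n)$, and the reduced velocity $\Omega=\dot BB^{-1}$ satisfies
\[
-\Tr\Omega^2=\|\dot Q\|_F^2 .
\]
The left side does not depend on $F_0$ and $F_1$. We call it the \emph{rotation metric}. Distances on $\C$ always refer to this metric, and \emph{Haar measure} is its normalized volume.

\section{Vertical gradient flow}

Let $\operatorname{Proj}$ be the $\mathcal G$-orthogonal projection onto the tangent space of $\C$. The vertical gradient flow is
\begin{equation}\label{flow}
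\dot B=-\tfrac12\operatorname{Proj}\nabla_{\mathcal G}J(B)=I-SB,\qquad B(0)=A\in\C,
\end{equation}
where $S$ is the symmetric matrix that makes $\dot B$ tangent to $\C$. The factor $\frac12$, absent in \cite{JM}, only rescales time. We study the length
\[
\ell(A)=\int_0^\infty\sqrt{-\Tr\Omega(t)^2}\,dt .
\]
This is also the length of $B(t)^{-1}A$, the curve by which the flow computes the orthogonal factor of $A$. It is a lower bound for $\int_0^\infty\|\Omega\|_F\,dt$.

In \cite[Theorem 2]{JM}, convergence to $P$ is stated for every $A\in\C$. This needs a correction, because every symmetric $A$, such as $A=-I$ for even $n$, is stationary. The following version is a consequence of standard results. For the isotropic case, see \cite[Corollary 1.1]{DV}.

\begin{lemma}\label{ae}
The equilibria of \eqref{flow} are the symmetric matrices in $\C$. Every orbit has finite length, and almost every orbit converges to $P$.
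\end{lemma}

\begin{proof}
The gradient $2(B-I)$ is normal to $\C$ exactly when $B^{-1}$ is symmetric. Every orbit of an analytic gradient flow on a compact manifold has finite length and converges to an equilibrium \cite{Lo}.

Put $Z=\Sigma_0^{1/2}B\Sigma_0^{1/2}$. The fiber corresponds to $Z\,\SO(n)$, and on it $J=\Tr\Sigma_0+\Tr\Sigma_1-2\Tr Z$. At an equilibrium $B\ne P$, the symmetric matrix $Z$ has two negative eigenvalues $z_1,z_2$, since $\det Z>0$. A rotation by $\phi$ in the plane of their eigenvectors changes $J$ by $2(z_1+z_2)(1-\cos\phi)$. So the derivative of the time-one map at $B$ has an eigenvalue greater than $1$. For a $C^1$ diffeomorphism, the points whose iterates converge to such fixed points form a null set \cite[Theorem 2]{Lee}.
\end{proof}

Our main result is the second part of the next theorem.

\begin{theorem}\label{main}
The flow \eqref{flow} has the following properties, where $C,c>0$ are absolute constants.
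\begin{enumerate}
\item If $\Sigma_1$ is a multiple of $I$, then $\ell(A)\le\pi n^2$ for all $\Sigma_0$ and all $A\in\C$.
\item For every $n\ge15$ there are $\Sigma_0,\Sigma_1\in\operatorname P(n)$, with integer entries of at most $Cn^4$ bits, such that the following holds for a Haar-random $A\in\C$ with probability at least $1-Ce^{-cn}$. The orbit converges to $P$, and there are times $t_0<\dots<t_p$, with $p\ge2^{n/5-3}$, such that consecutive points $B(t_j)$ are at distance at least $\frac12$. In particular,
\[
\ell(A)\ge 2^{n/5-4}.
\]
\end{enumerate}
\end{theorem}

\subsection{The flow on the orthogonal group}

Let $D=\diag(d_1,\dots,d_n)$ be positive, let $L$ be lower triangular with positive diagonal, and put
\begin{equation}\label{cov}
\Sigma_1=D^2,\qquad \Sigma_0=DLL^TD,\qquad B=DQL^{-1}D^{-1}.
\end{equation}
We write $m_k$ and $q_k$ for the rows of $L$ and $Q$, and $e_k$ for the standard basis vectors. By \eqref{flow}, the skew-symmetric matrix $\omega=\dot QQ^T$ satisfies $D(LQ^T-\omega)D^{-1}=S$. Since $S$ is symmetric,
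\begin{equation}\label{frame}
\dot Q=\omega Q,\qquad \omega_{jk}=\frac{d_j^2\,m_j\cdot q_k-d_k^2\,m_k\cdot q_j}{d_j^2+d_k^2}.
\end{equation}
Multiplying both covariances by the same number changes neither $\C$ nor the flow.

\begin{proof}[Proof of Theorem \ref{main}(1)]
We may take $D=I$, so that $\dot Q=\frac12(L-QL^TQ)$. We use the classical linearization of this Riccati equation, cf.\ \cite{DV}. Put
\[
H=\frac12\begin{pmatrix}0&L\\L^T&0\end{pmatrix},\qquad
E=\frac12\begin{pmatrix}I&Q\\Q^T&I\end{pmatrix}.
\]
The graph $V=\{(Qx,x):x\in\R^n\}$ evolves as $V(t)=e^{tH}V(0)$, and $E$ is the orthogonal projection onto $V$. Hence $\dot E=(I-E)HE+EH(I-E)$, which gives $\|\dot Q\|_F=2\|(I-E)HE\|_F$.

Let $h_1\ge\dots\ge h_{2n}$ be the eigenvalues of $H$, put $\gamma_k=h_k-h_{k+1}$, and let $R_k$ project onto the first $k$ vectors of an orthonormal eigenbasis. Then $H=h_{2n}I+\sum_{k<2n}\gamma_kR_k$. Fix $k$, and let $c_a$ be the ordered eigenvalues of $ER_kE|_V$ that lie in $(0,1)$. Their number is at most $\min(k,2n-k)$. It is constant in time, because $e^{tH}$ preserves the kernel and the range of $R_k$. With $e^{2u_a}=c_a/(1-c_a)$ we have
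\[
\|(I-E)R_kE\|_F=\Big(\sum_ac_a(1-c_a)\Big)^{1/2}\le\sum_a\frac1{2\cosh u_a}.
\]
The numbers $e^{2u_a}$ are min--max values of $|R_kz|^2/|(I-R_k)z|^2$ on $V$. For $s\ge0$, the map $e^{sH}$ multiplies this quotient by at least $e^{2\gamma_ks}$. Thus $u_a(t+s)\ge u_a(t)+\gamma_ks$, and so $\int_0^\infty\gamma_k/(2\cosh u_a)\,dt\le\pi/2$. Summing over $a$ and $k$ gives $\ell(A)\le\pi\sum_k\min(k,2n-k)=\pi n^2$.
\end{proof}

\subsection{The triangular limit}

From now on $d_k=\varepsilon^k$ with $0<\varepsilon<1$. For $j<k$, the entry $\omega_{jk}$ differs from $m_j\cdot q_k$ by at most $2\varepsilon^2\max_l|m_l|$. As $\varepsilon\to0$, the vector field \eqref{frame} converges smoothly to that of the \emph{triangular flow}
\begin{equation}\label{tri}
\dot q_k=X_k(Q):=m_k-(m_k\cdot q_k)q_k-\sum_{j<k}(m_k\cdot q_j+m_j\cdot q_k)\,q_j .
\end{equation}
The error in each row is at most
\begin{equation}\label{rho}
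\rho=2\sqrt n\,\varepsilon^2\max_l|m_l|.
\end{equation}
For every $r$, the first $r$ equations of \eqref{tri} form a closed system. It has solutions that are described by one angle per row, as in the usual parametrization of orthogonal Hessenberg matrices by plane rotations.

\begin{lemma}\label{cascade}
Let $f_0,\dots,f_r$ be orthonormal, with $m_k\in\spn(f_0,\dots,f_k)$ for $k\le r$. Given angles $\theta_k(t)$, put $v_0=f_0$ and
\[
q_k=\cos\theta_k\,v_{k-1}+\sin\theta_k\,f_k,\qquad
v_k=-\sin\theta_k\,v_{k-1}+\cos\theta_k\,f_k .
\]
Then $q_1,\dots,q_r$ solve \eqref{tri} provided that
\begin{equation}\label{angles}
\dot\theta_k=m_k\cdot v_k=(m_k\cdot f_k)\cos\theta_k-(m_k\cdot v_{k-1})\sin\theta_k .
\end{equation}
\end{lemma}

\begin{proof}
Both sides of the $k$th equation lie in $\spn(f_0,\dots,f_k)$, which has the orthonormal basis $q_1,\dots,q_k,v_k$. As $\dot v_{k-1}$ is orthogonal to $v_{k-1}$ and $f_k$, the components along $v_k$ are $\dot\theta_k$ and $m_k\cdot v_k$. The components along $q_k$ vanish. For $j<k$, induction gives $\dot q_k\cdot q_j=-q_k\cdot\dot q_j=-m_j\cdot q_k=X_k\cdot q_j$.
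\end{proof}

The next two lemmas will show that typical orbits approach these special ones.

\begin{lemma}\label{compare}
Let $Q$ solve \eqref{tri}, and let $\tilde Q(t)\in\SO(n)$ solve it with an error of norm at most $\rho$ in each row. Then $\delta_k=|q_k-\tilde q_k|$ satisfies, for almost every $t$,
\[
\dot\delta_k\le-\tfrac12\,m_k\cdot(q_k+\tilde q_k)\,\delta_k+2\sum_{j<k}(|m_j|+|m_k|)\,\delta_j+\rho .
\]
\end{lemma}

\begin{proof}
Put $\alpha_j=m_k\cdot q_j+m_j\cdot q_k$, and define $\tilde\alpha_j$ likewise. Using $q_k\cdot X_k(Q)=0$ and $1-q_k\cdot\tilde q_k=\delta_k^2/2$, we find that $(q_k-\tilde q_k)\cdot(X_k(Q)-X_k(\tilde Q))$ equals
\[
-\tfrac12m_k\cdot(q_k+\tilde q_k)\delta_k^2+\sum_{j<k}\Big(\alpha_j(q_j\cdot\tilde q_k+\tilde q_j\cdot q_k)+(\tilde\alpha_j-\alpha_j)\,\tilde q_j\cdot q_k\Big).
\]
Orthogonality gives $q_j\cdot\tilde q_k+\tilde q_j\cdot q_k=-(q_j-\tilde q_j)\cdot(q_k-\tilde q_k)$ and $|\tilde q_j\cdot q_k|\le\min(\delta_j,\delta_k)$. Also $|\tilde\alpha_j-\alpha_j|\le|m_k|\delta_j+|m_j|\delta_k$. So the $j$th term is at most $2(|m_j|+|m_k|)\delta_j\delta_k$, and the claim follows where $\delta_k>0$. On its zero set, the Lipschitz function $\delta_k$ has derivative zero almost everywhere.
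\end{proof}

Call $Q$ \emph{$r$-admissible} if for each $k\le r$ there is a unit vector $f$, orthogonal to $e_j$ and $q_j$ for all $j<k$, with $f\cdot e_k\ge\frac14$ and $f\cdot q_k\ge\frac14$.

\begin{lemma}\label{contract}
If $Q$ solves \eqref{tri} and $Q(0)$ is $r$-admissible, then for $k\le r$ and $0\le s\le t$,
\[
\exp\Big(-\int_s^tm_k\cdot q_k\Big)\le\frac{16|m_k|}{L_{kk}}\,e^{-L_{kk}(t-s)/4}.
\]
\end{lemma}

\begin{proof}
Take $f$ as in the definition, for $Q(0)$. Then $f\cdot m_j=0$ for $j<k$, so the functions $f\cdot q_j$ with $j<k$ solve a homogeneous linear system and vanish identically. Therefore $a=f\cdot q_k$ satisfies
\[
\dot a=f\cdot m_k-(m_k\cdot q_k)\,a,\qquad f\cdot m_k\ge L_{kk}/4,\qquad a(0)\ge1/4 .
\]
Since $\dot a>0$ whenever $0\le a<L_{kk}/(4|m_k|)$, we have $L_{kk}/(16|m_k|)\le a\le1$ at all times. Now integrate the inequality $m_k\cdot q_k\ge L_{kk}/4-\dot a/a$.
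\end{proof}

Finally, an equation of the form \eqref{angles} acts as a switch.

\begin{lemma}\label{switch}
Let $\theta(t)\in(0,\pi)$ solve $\dot\theta=\nu(h\cos\theta-g(t)\sin\theta)$, where $\nu>0$ and $\frac12\le h\le1$. Let $0<\eta<\pi/4$, and let $\mathcal I=[t-2\pi/(\nu\sin\eta),\,t]$.
\begin{enumerate}
\item[(a)] If $g\ge2/\sin\eta$ on $\mathcal I$, then $\theta(t)\le\eta$.
\item[(b)] If $g\le-2/\sin\eta$ on $\mathcal I$, then $\theta(t)\ge\pi-\eta$.
\item[(c)] If $|g|\le(\sin\eta)/4$ on $\mathcal I$, then $|\theta(t)-\pi/2|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), we have $\dot\theta\le-\nu/2$ whenever $\theta\ge\eta$. Case (b) is symmetric. In (c), the angle moves towards $\pi/2$ with speed at least $\nu(\sin\eta)/4$ whenever $|\theta-\pi/2|\ge\eta$.
\end{proof}

\subsection{Analysis of the long orbits}

We arrange the rows in pairs. The first pair is a clock, which delays events until the other pairs have forgotten their initial data. In each later pair, the first row is a switch and the second row integrates the angular velocity of the switch. From the third pair on, a linear functional of the pair changes sign twice each time the switch flips, and it drives the next switch.

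\begin{proof}[Proof of Theorem \ref{main}(2)]
\emph{Step 1: the covariances.} Fix absolute constants
\[
\eta=\frac1{2000},\qquad K=\Big\lceil\frac{600}{\sin\eta}\Big\rceil,\qquad
\eta'=\frac{\sin\eta}{16K},\qquad \sigma=\frac{\sin\eta'}8,
\]
\[
W=2+\log\frac4\sigma,\qquad \mu=\Big\lceil\frac{66W}\eta\Big\rceil^{-1},\qquad
\lambda=\Big\lceil\frac{2000\pi K}{\sin\eta'}\Big\rceil,\qquad t_*=\frac{20}{\mu\eta}.
\]
Put $N=\lfloor n/5\rfloor\ge3$ and $r=2N$. Let
\[
\Lambda=e^T=2^{C_1n^2},\qquad\varepsilon=2^{-C_2n^3},
\]
where first $C_1$ and then $C_2$ is a sufficiently large absolute integer. In particular we require $T-W\ge N(t_*+1)$ and $T\ge2W$. Define
\[
w_1=e_2,\qquad w_2=-e_3-\tfrac1{10}e_4,\qquad w_i=-e_{2i-1}+\tfrac1{10}e_{2i}\quad(3\le i\le N).
\]
The rows of $L$ are $m_1=e_1$, $m_2=\lambda(e_2+\Lambda e_1)$,
\[
m_{2i-1}=\lambda^i(e_{2i-1}+Kw_{i-1}),\qquad m_{2i}=m_{2i-1}+\mu e_{2i}\qquad(2\le i\le N),
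\]
and $m_k=e_k$ for $k>r$. After multiplication by a common denominator, the matrices \eqref{cov} have integer entries of $O(n^4)$ bits.

\medskip\noindent
\emph{Step 2: typical initial data.} We impose two conditions on $Q(0)$.
\begin{enumerate}
\item[(i)] Every entry of $q_1$ has modulus at most $\sigma/4$, and $\sum_{j>r}(q_1\cdot e_j)^2\ge\frac14$.
\item[(ii)] For $k\le r$, the distance from $q_k$ to $\spn(q_1,\dots,q_{k-1},e_1,\dots,e_k)$ and the distance from $e_k$ to $\spn(e_1,\dots,e_{k-1},q_1,\dots,q_k)$ are at least $\frac12$.
\end{enumerate}
They hold with probability at least $1-Ce^{-cn}$. Indeed, project a uniform unit vector in $\R^d$ onto a fixed subspace of dimension $d'$. By concentration on the sphere, the length of the projection deviates from $\sqrt{d'/d}$ by more than $s$ with probability at most $2e^{-cs^2d}$ \cite[Chapter 5]{Ve}. This handles (i). Given $q_1,\dots,q_{k-1}$, the vector $q_k$ is uniform on the unit sphere of a space of dimension $d=n-k+1$. The first distance in (ii) is the length of a projection with $d'\ge n-2k+1\ge d/3$, and $\sqrt{1/3}>\frac12$. The second distance is the first one for $Q^T$, which is also Haar distributed. A union bound proves the claim.

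By Lemma \ref{ae} we may also assume that $B(t)\to P$. Fix such a $Q(0)$. It is $r$-admissible: take for $f$ the normalized sum of the two unit normals that realize the distances in (ii).

Write $q_1(0)=\cos\theta_1(0)f_0+\sin\theta_1(0)e_1$, with $f_0\perp e_1$ a unit vector and $|\theta_1(0)|<\pi/2$. Apply the Gram--Schmidt process to $f_0,e_1,\dots,e_r$ to obtain $f_0,f_1=e_1,f_2,\dots,f_r$. By (i), the projection of $e_k$ onto $\spn(f_0,\dots,f_{k-1})$ has length at most $\sigma/2$. Hence
\begin{equation}\label{close}
|e_k-f_k|\le\sigma\qquad(1\le k\le r).
\end{equation}
Let $\bar q_1,\dots,\bar q_r$ be the solution from Lemma \ref{cascade} with this $\theta_1(0)$ and with $\theta_k(0)=\pi/2$ for $k\ge2$. Complete it to a solution $\bar Q$ of \eqref{tri}. Then $\bar q_1(0)=q_1(0)$, and $\bar Q(0)$ is $r$-admissible, with $f=f_k$ for $k\ge2$.

\medskip\noindent
\emph{Step 3: the orbit $\bar Q$ oscillates.} Put $h_k=e_k\cdot f_k$ and $a_k(t)=e_k\cdot v_{k-1}$. By \eqref{close}, we have $\frac12\le h_k\le1$ and $|a_k|\le\sigma$. For $k\ge2$ the angle $\theta_k$ stays in $(0,\pi)$, because $m_k\cdot f_k=L_{kk}h_k>0$. For $i\ge2$ define $x_i$ by $\cos\theta_{2i}=\tanh x_i$ and $\sin\theta_{2i}=\sech x_i$. Put
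\[
\Psi_\pm(\theta,x)=\frac{\cos\theta\pm\frac1{10}\sinh x}{\cosh x},
\]
and define the outputs of the pairs by
\[
y_1=\cos\theta_2,\qquad y_2=\Psi_-(\theta_3,x_2),\qquad y_i=\Psi_+(\theta_{2i-1},x_i)\quad(i\ge3).
\]
Replacing each $e_k$ in $w_i$ by $f_k$ turns $w_i\cdot v_{2i}$ into $y_i$. So $|w_i\cdot v_{2i}-y_i|\le2\sigma$, and \eqref{angles} gives, for $1\le i<N$,
\begin{equation}\label{odd}
\begin{gathered}
\dot\theta_{2i+1}=\lambda^{i+1}\big(h_{2i+1}\cos\theta_{2i+1}-g_i\sin\theta_{2i+1}\big),\\
|g_i-Ky_i|\le3K\sigma\le(\sin\eta)/8 .
\end{gathered}
\end{equation}
In particular, $\pm y_i\ge\frac1{200}$ implies $\pm g_i\ge2/\sin\eta$. In every use of Lemma \ref{switch} below, the interval $\mathcal I$ has length at most $1$, by the choice of $\lambda$.

\smallskip
\emph{The clock.} Since $\dot\theta_1=\cos\theta_1$, we have $\cos\theta_1=\sech(t+s_0)$ with $|s_0|\le\frac12$. Thus $\frac12e^{-t}\le\cos\theta_1\le4e^{-t}$. The angle $\theta_2$ solves the equation of Lemma \ref{switch} with $\nu=\lambda$ and $g=e^T\cos\theta_1+a_2$. Here $g\ge2/\sin\eta$ on $[0,T-W]$, and $|g|\le2\sigma=(\sin\eta')/4$ for $t\ge T+W-2$. Hence $\theta_2\le\eta$ on $[1,T-W]$, and $|y_1|\le\eta'$ for $t\ge T+W-1$. Applying the lemma to \eqref{odd} with $i=1$ gives
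\begin{equation}\label{start}
\theta_3\le\eta\ \text{ on }[2,T-W],\qquad|\theta_3(T+W)-\pi/2|\le\eta .
\end{equation}

\smallskip
\emph{The integrators.} Let $i\ge2$. We have $m_{2i-1}\cdot v_{2i}=-\dot\theta_{2i-1}\sin\theta_{2i}$ and $\dot\theta_{2i}=-\dot x_i\sin\theta_{2i}$. So \eqref{angles} says that $z_i=x_i-\theta_{2i-1}$ solves
\[
\dot z_i=\mu\big(a_{2i}-h_{2i}\sinh(z_i+\theta_{2i-1})\big),\qquad z_i(0)=-\pi/2 .
\]
The interval $[-\pi-1,1]$ is forward invariant, and therefore $|\dot z_i|\le33\mu$. Suppose that $2\le i<N$ and
\begin{equation}\label{rest}
\theta_{2i-1}\le\eta\quad\text{on }[\,i(t_*+1),\,T-W\,].
\end{equation}
During this time, $|z_i|$ decreases with speed at least $\mu\eta/4$ whenever $|z_i|\ge2\eta$. On $[T-W,T+W]$ it changes by at most $66\mu W\le\eta$. Consequently,
\begin{equation}\label{copy}
|x_i-\theta_{2i-1}|\le3\eta\quad\text{on }[\,i(t_*+1)+t_*,\,T+W\,].
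\end{equation}

\smallskip
\emph{Doubling.} The functions $\Psi_\pm$ are $1$-Lipschitz in each variable, and
\begin{equation}\label{values}
\begin{aligned}
\Psi_\pm(0,0)&=1,&\qquad\Psi_-(\tfrac\pi2,\tfrac\pi2)&<-0.09,\\
\Psi_+(\pi,\pi)&>0.013,&\Psi_+(\tfrac{3\pi}4,\tfrac{3\pi}4)&<-0.03 .
\end{aligned}
\end{equation}
Suppose that $t$ lies in the interval of \eqref{copy}, and that $\theta_{2i-1}(t)$ is within $\eta$ of an angle listed in \eqref{values} for the function that defines $y_i$. Then $y_i(t)$ is within $5\eta=0.0025$ of the corresponding value of $\Psi_\pm$. So it has the same sign, and $|y_i(t)|\ge\frac1{100}$.

Moreover $|\dot\theta_{2i-1}|\le|m_{2i-1}|\le2K\lambda^i$ and $|\dot x_i|\le3K\lambda^i$, so $|\dot y_i|\le5K\lambda^i$. In time $2\pi/(\lambda^{i+1}\sin\eta)$, the output $y_i$ therefore changes by at most $\frac1{200}$. Lemma \ref{switch} and \eqref{odd} now give the following rule: at such a time $t$, we have $\theta_{2i+1}(t)\le\eta$ if the value in \eqref{values} is positive, and $\theta_{2i+1}(t)\ge\pi-\eta$ if it is negative.

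By \eqref{start}, property \eqref{rest} holds for $i=2$. The rule, used with the angle $0$, carries it from $i$ to $i+1$. So the rule is valid for all $2\le i<N$.

Say that an angle \emph{flips $p$ times} if it is alternately at most $\eta$ and at least $\pi-\eta$ at $p+1$ successive times in $[T-W,T+W]$. By \eqref{start} and the rule for $i=2$, the angle $\theta_5$ flips once. Suppose that $3\le i<N$ and that $\theta_{2i-1}$ flips $p$ times. At each of the $p+1$ times, $\theta_{2i+1}\le\eta$. Between two consecutive ones, $\theta_{2i-1}$ takes the value $3\pi/4$, and at that moment $\theta_{2i+1}\ge\pi-\eta$. Hence $\theta_{2i+1}$ flips $2p$ times.

It follows that $\theta_{r-1}$ flips $2^{N-3}$ times, and during each flip it passes through $\pi/2$. Since $\bar q_{r-1}\cdot f_{r-1}=\sin\theta_{r-1}$, we obtain times $t_0<\dots<t_p$ in $[T-W,T+W]$, with $p=2^{N-2}$, such that
\begin{equation}\label{jumps}
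|\bar q_{r-1}(t_j)-\bar q_{r-1}(t_{j-1})|\ge1-\eta\qquad(1\le j\le p).
\end{equation}

\medskip\noindent
\emph{Step 4: attraction to $\bar Q$.} Let $Q^\circ$ solve \eqref{tri} with $Q^\circ(0)=Q(0)$. Put $\gamma=\mu/8$ and $M=48K\lambda^N/\mu$. Then $M=e^{O(n)}$ does not depend on $\Lambda$, and $1/\gamma\le M$. The numbers $|m_k|$ and $16|m_k|/L_{kk}$ are at most $M$ for $k\neq2$, and at most $M\Lambda$ for $k=2$. Also $L_{kk}/4\ge2\gamma$ for all $k$.

Apply Lemma \ref{compare} with $\rho=0$ to $\delta_k=|q_k^\circ-\bar q_k|$, and apply Lemma \ref{contract} to both solutions. We have $\delta_1\equiv0$, and thus $\delta_2\le2M\Lambda e^{-\lambda t/4}$. Since $\lambda\ge16$, it follows that $\Lambda\delta_2\le2Me^{-\gamma(t-T/2)}$ for $t\ge T/2$. For $3\le k\le r$ and $t\ge T/2$, Gr\"onwall's inequality gives
\[
\delta_k(t)\le2Me^{-2\gamma(t-T/2)}+4M^2\int_{T/2}^te^{-2\gamma(t-s)}\Big(\Lambda\delta_2+\sum_{3\le j<k}\delta_j\Big)(s)\,ds .
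\]
For $k\ge3$, let $u_k$ be the supremum of $e^{\gamma(t-T/2)}\delta_k(t)$ over $t\ge T/2$, and put $u_2=2M$. Then $u_k\le2M+4M^3\sum_{2\le j<k}u_j$, so $u_k\le(5M^3)^k$. On $[T-W,T+W]$ we conclude that
\[
|q^\circ_{r-1}-\bar q_{r-1}|\le(5M^3)^ne^{-\gamma(T/2-W)}\le\tfrac1{16},
\]
provided that $C_1$ is large enough.

\medskip\noindent
\emph{Step 5: return to the vertical gradient flow.} Let $Q$ solve \eqref{frame}. Now put $\delta_k=|q_k^\circ-q_k|$, so that $\delta_k(0)=0$, and let $M'=M\Lambda=e^{O(n^2)}$. Consider an interval $[0,t']$ on which $\delta_k\le\gamma/M'$ for all $k\le r$. There $m_k\cdot q_k\ge m_k\cdot q_k^\circ-\gamma$, so Lemma \ref{compare} gives
\[
\dot\delta_k\le-(m_k\cdot q_k^\circ-\gamma)\,\delta_k+4M'\sum_{j<k}\delta_j+\rho,
\]
with $\rho$ as in \eqref{rho}. Lemma \ref{contract} for $Q^\circ$ yields
\[
\sup_{[0,t']}\delta_k\le4M'^3\Big(\rho+\sum_{j<k}\sup_{[0,t']}\delta_j\Big),
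\qquad\text{hence}\qquad\sup_{[0,t']}\delta_k\le(5M'^3)^k\rho .
\]
The last bound is at most $e^{O(n^3)}\varepsilon^2$, which is less than $\gamma/M'$ if $C_2$ is large enough. By continuity, $\delta_k\le\gamma/M'\le\frac1{16}$ for all $t\ge0$ and $k\le r$.

Thus $|q_{r-1}-\bar q_{r-1}|\le\frac18$ on $[T-W,T+W]$. By \eqref{jumps}, we have $\|Q(t_j)-Q(t_{j-1})\|_F\ge\frac12$ for $1\le j\le p$, where $p=2^{N-2}\ge2^{n/5-3}$.
\end{proof}

\section{An orbit that visits every equilibrium}

In this section we choose the initial matrix together with the covariances, and we give up control of the bit size. The flow can then pause near every symmetric matrix in the fiber.

\begin{theorem}\label{tour}
Let $n\ge2$ and $\delta,\tau>0$. There are $\Sigma_0,\Sigma_1\in\operatorname P(n)$, depending on $\delta$ and $\tau$, for which \eqref{flow} has exactly $2^{n-1}$ equilibria and the following holds for a set of $A\in\C$ of positive measure. The orbit of $A$ stays within distance $\delta$ of each equilibrium during some time interval of length $\tau$, it converges to $P$, and $\ell(A)\ge2^n-2$.
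\end{theorem}

\begin{proof}
We may assume $\delta\le\frac14$. Call the $2^{n-1}$ diagonal matrices in $\SO(n)$ \emph{sign matrices}. In Lemma \ref{cascade}, take $r=n-1$ and $f_k=e_{k+1}$, and complete the frame by $q_n=v_{n-1}$. With $\cos\theta_k=\tanh x_k$ and $\sin\theta_k=\sech x_k$, equation \eqref{angles} becomes
\begin{equation}\label{hess}
\dot x_k=m_k\cdot v_{k-1}\qquad(1\le k\le n-1).
\end{equation}
We claim that for some $L$, some solution of \eqref{hess} on a finite time interval has a frame that stays at distance less than $\delta$ from each sign matrix on a closed interval of length $\tau$.

We use induction, starting from the trivial case $n=1$. Let the rows $m_2',\dots,m_n'\in\spn(e_2,\dots,e_n)$ and the solution $x'=(x_2',\dots,x_{n-1}')$ on $[0,T]$ work in dimension $n-1$, with frame $Q'$. For a parameter $\lambda>0$ and real numbers $b_k$ to be chosen, with $b_n=0$, put
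\[
m_1=\lambda e_1,\qquad m_k=m_k'+\lambda b_ke_1\quad(k\ge2).
\]
Take $x_1=\lambda t$, so that $v_1=-\sech(\lambda t)e_1+\tanh(\lambda t)e_2$. With $x=(x_2,\dots,x_{n-1})$, the recursion for $v_k$ gives
\[
v_{k-1}=p_k(x)\,v_1+u_k(x),\qquad p_k(x)=\prod_{j=2}^{k-1}(-\sech x_j),
\]
where $u_k(x)\in\spn(e_3,\dots,e_k)$ is odd in $x$ and $p_k$ is even. Both are bounded and Lipschitz. For $2\le k\le n-1$, equation \eqref{hess} reads
\begin{equation}\label{kick}
\dot x_k=-\lambda\sech(\lambda t)\,b_kp_k(x)+m_k'\cdot\big(\tanh(\lambda t)\,p_k(x)e_2+u_k(x)\big).
\end{equation}

Let $\lambda\to\infty$ with the $b_k$ fixed. For $t\ge\lambda^{-1/2}$, the system \eqref{kick} converges uniformly to the one solved by $x'$. For $t\le-\lambda^{-1/2}$, it converges uniformly to a system solved by $-x'$. Over $|t|\le\lambda^{-1/2}$, the integral of the second term tends to $0$ and that of $\lambda\sech(\lambda t)$ tends to $\pi$. By Gr\"onwall's inequality, the transition map across this interval converges uniformly to the time-$\pi$ map of
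\[
\frac{dx_k}{ds}=-b_kp_k(x).
\]
The function $p_k$ never vanishes and depends only on $x_2,\dots,x_{k-1}$. We can therefore choose $b_2,b_3,\dots$ in turn so that this map sends $-x'(T)$ to $x'(0)$.

Start \eqref{kick} from $-x'(0)$ at time $-T-\lambda^{-1/2}$. For large $\lambda$ the solution follows $-x'$, is reset, and then follows $x'$. On the second pass its frame converges uniformly to $\diag(1,Q')$. On the first pass it converges to the same curve with the first and last rows negated. The two passes cover all sign matrices, which proves the claim.

The triangular vector field vanishes exactly when $m_j\cdot q_k=0$ for all $j<k$. This means that $Q$ is upper triangular, hence a sign matrix. These zeros are nondegenerate: a tangent vector $YQ$ in the kernel of the linearization is upper triangular for the same reason, so the skew-symmetric matrix $Y$ is zero. By compactness and the implicit function theorem, for small $\varepsilon$ the flow \eqref{frame} has exactly $2^{n-1}$ equilibria, and they tend to the sign matrices as $\varepsilon\to0$.

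By continuous dependence, for small $\varepsilon$ the orbits of \eqref{frame} from a nonempty open set stay, for a time $\tau$, within $\delta$ of each sign matrix and of the equilibrium next to it. Almost all of them converge to $P$, by Lemma \ref{ae}. Distinct sign matrices are at distance at least $2\sqrt2$, so $\ell(A)\ge(2^{n-1}-1)(2\sqrt2-2\delta)\ge2^n-2$.
\end{proof}

\section{Conclusion and outlook}

The vertical gradient flow finds the polar decomposition from almost every initial matrix, but the rotation it spends depends strongly on the covariances. It is at most quadratic in $n$ for an isotropic target. For the covariances of Theorem \ref{main}(2) it is typically exponential. In that case, a discretization that follows the orbit to within distance $\frac18$, with steps of bounded length in the rotation metric, needs exponentially many steps.

Our lower bounds concern length and not time, since the oscillations of Theorem \ref{main}(2) take place in a time interval of bounded length. They also use ill-conditioned covariances, and the oscillating rows carry very little weight in the Wasserstein metric. Two questions remain. Is the Wasserstein length of every orbit at most a polynomial in $n$ times the Wasserstein diameter of the fiber? And is $\ell(A)$ polynomially bounded for $\Sigma_0=I$, the case tested numerically in \cite{JM}?

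\end{document}
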